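# The inexact alternating directions method for monotone variational inequalities with any number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liao, Han and Yang proved convergence of an inexact proximal alternating directions method (ADM) for monotone variational inequalities with two blocks, when the penalty and proximal matrices vary summably. We extend their theorem to any number of blocks. The iteration is the direct Gauss–Seidel sweep, and we assume only continuous monotone mappings in finite dimensions, a primal-dual solution, and summable errors. The one change is that the penalty matrices are multiplied, and the proximal matrices divided, by a scalar $c_k$. For three or more blocks and $c_k=(k+1)^{-a}$, $a\ge0$, the iterates converge to a solution for all such problems if and only if $1/4\le a\le1/2$. For $a=1/4$ and exact iterations, the residual of the last iterate is $o(k^{-1/4})$.

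**Key words.** variational inequality – alternating directions method – multiple blocks – variable parameters – inexact method

## 1. Introduction

We study the variational inequality (VI)

$$u^*\in\Omega,\qquad (u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega, \tag{1.1}$$

whose data split into $p\ge2$ blocks:

$$u=(x_1,\dots,x_p),\qquad F(u)=(f_1(x_1),\dots,f_p(x_p)),$$

$$\Omega=\Big\{u \;\Big|\; x_i\in\mathcal X_i,\ \ Au:=\sum_{i=1}^pA_ix_i=b\Big\}.$$

Here $\mathcal X_i\subset\mathbb R^{n_i}$ is closed and convex, $f_i$ is monotone, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. With a multiplier $\lambda$ for the linear constraint, the associated primal-dual problem is

$$z^*\in\mathcal Z,\qquad (z-z^*)^TQ(z^*)\ge0,\quad\forall z\in\mathcal Z, \tag{1.2}$$

where

$$z=\begin{pmatrix}u\\ \lambda\end{pmatrix},\qquad Q(z)=\begin{pmatrix}F(u)-A^T\lambda\\ Au-b\end{pmatrix},\qquad \mathcal Z=\mathcal X_1\times\dots\times\mathcal X_p\times\mathbb R^l .$$

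The ADM [10] updates the blocks one after another and then updates $\lambda$. For $p=2$, He, Liao, Han and Yang [14] admitted a penalty matrix $H_k$, a block diagonal proximal matrix $D_k$, and summable errors in the subproblems. Their Condition C keeps these matrices bounded above and below and makes their variation summable. Under it, the distance from the iterates to the solution set tends to zero. Later studies of variable parameters obtain convergence of the whole sequence, semidefinite proximal terms and rates; see [2,4,11] for the two-block ADM and [1,18] for resolvent splitting.

For $p\ge3$ the direct extension can diverge, as shown by Chen, He, Ye and Yuan [7]; see also [21]. The computations in [22] indicate that no fixed proximal weight repairs this for all problems, and suggest that diminishing primal steps are needed. The convergence theorems for the direct sweep that we know require more of the problem, such as orthogonal blocks [7], strong convexity [17,20], or an error bound together with a small multiplier step [16]. Other approaches change the iteration, through a correction step [15], Jacobian or mixed updates [9,22], or graph splitting [6].

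In this paper we show that variable parameters alone remove the restriction to two blocks. We impose Condition C on $H_k/c_k$ and $c_kD_k$, where $\{c_k\}$ is positive and nonincreasing. For continuous monotone $f_i$, a solvable problem (1.2) and summable errors, we prove the following.

- The iterates converge to a solution if $\sum c_k^2=\infty$ and either $p=2$ or $\sum c_k^4<\infty$ (Theorem 2). The case $p=2$, $c_k\equiv1$ contains the convergence theorem of [14].
- They also converge for every $p$ when $c_k=(k+1)^{-1/4}$, although then $\sum c_k^4=\infty$ (Theorem 3).
- If $p\ge3$ and $c_k=(k+1)^{-a}$ with $0\le a<1/4$ or $a>1/2$, even the exact iterates can fail to approach the solution set (Theorem 6).

Thus, for $p\ge3$, the admissible exponents $a\ge0$ form exactly the interval $[1/4,1/2]$. For exact iterations we also obtain a last-iterate rate, and an adaptive choice of $c_k$ that converges linearly under a local error bound.

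Several ingredients are borrowed. The condition $\sum c_k^2=\infty$ is that of Brézis and Lions [5] for the proximal point method. The absorption of square-summable relative errors comes from [12,13]. The closest precedent for treating a cyclic sweep as a perturbation controlled by decreasing steps is Chow, Wu and Yin [8], on explicit coordinate updates of a nonexpansive map. These arguments do not reach $a=1/4$, for which we use a dimension count.

Section 2 collects the tools. Section 3 states the method and its basic inequalities. Section 4 proves convergence, and Sect. 5 constructs the divergent examples. Section 6 comments on the parameters.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=v^TMv$. The letters $C$ and $\theta$ denote positive constants, independent of the iteration counters, whose values may change from line to line.

**Assumption A.**

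A1. Each $\mathcal X_i$ is nonempty, closed and convex, and $f_i$ is continuous and monotone on $\mathcal X_i$.

A2. The solution set $\mathcal Z^*$ of (1.2) is nonempty.

Let $T=Q+N_{\mathcal Z}$, where $N_{\mathcal Z}$ is the normal cone. Then $T$ is monotone, its graph is closed, and $\mathcal Z^*=T^{-1}(0)$. As in [14], we measure accuracy by the residual

$$E(z)=z-P_{\mathcal Z}[z-Q(z)],$$

where $P_{\mathcal Z}$ is the projection onto $\mathcal Z$. If $t\in T(z)$, then $z=P_{\mathcal Z}[z-Q(z)+t]$, and hence

$$\|E(z)\|\le\|t\|. \tag{2.1}$$

The first lemma is standard [3, Lemma 5.31].

**Lemma 1.** *Suppose nonnegative sequences satisfy $\alpha_{k+1}+\beta_k\le(1+\delta_k)\alpha_k+\delta_k'$ with $\sum(\delta_k+\delta_k')<\infty$. Then $\{\alpha_k\}$ converges and $\sum\beta_k<\infty$.*

The second lemma is needed only in Sect. 5. It uses three facts from [3] about operators on $\mathbb R^n$. Every monotone operator has a maximal monotone extension. Adding a continuous monotone map defined on all of $\mathbb R^n$ preserves maximality. A maximal monotone $M$ is onto if $\inf\{\|x\|:x\in M(g)\}\to\infty$ as $\|g\|\to\infty$.

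**Lemma 2.** *Let $\mathcal G\subset\mathbb R^n\times\mathbb R^n$ contain $(0,0)$. Suppose that, for some $\theta>0$ and all $(x,g),(x',g')\in\mathcal G$,*

$$\max\{\|g\|,\|g'\|\}^{1/2}\,(x-x')^T(g-g')\ge\theta\|g-g'\|^2 .$$

*Then $\mathcal G$ lies in the graph of a continuous monotone map $f:\mathbb R^n\to\mathbb R^n$.*

*Proof.* The map $h(g)=\frac\theta2\|g\|^{-1/2}g$, with $h(0)=0$, is continuous and strictly monotone. For $\|g\|\ge\|g'\|$ and $g\neq0$,

$$\|h(g)-h(g')\|\le\tfrac\theta2\|g\|^{-1/2}\Big(\|g-g'\|+\|g'\|^{1/2}\big(\|g\|^{1/2}-\|g'\|^{1/2}\big)\Big)\le\theta\|g\|^{-1/2}\|g-g'\|.$$

Therefore $\{(g,x-h(g)):(x,g)\in\mathcal G\}$ is monotone. Let $M_0$ be a maximal monotone extension and put $M=M_0+h$. Since $0\in M_0(0)$, every $x\in M(g)$ satisfies $\|x\|\ge\frac\theta2\|g\|^{1/2}$. Thus $M$ is onto and $f=M^{-1}$ is locally bounded. Strict monotonicity of $M$ makes $f$ single-valued. Its graph is closed, so it is continuous. □

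## 3. The multi-block ADM and its main properties

Let $H_k$ and $R_{1,k},\dots,R_{p,k}$ be symmetric positive definite, and put $D_k=\operatorname{diag}(R_{1,k},\dots,R_{p,k})$.

**The proximal ADM with $p$ blocks.** Choose any $z^0$. Given $z^k=(u^k,\lambda^k)$, compute $z^{k+1}$ as follows.

Step 1. *For $i=1,\dots,p$ in turn, find $x_i^{k+1}\in\mathcal X_i$ with*

$$(x-x_i^{k+1})^Tf_{i,k}(x_i^{k+1})\ge0,\quad\forall x\in\mathcal X_i, \tag{3.1}$$

*where*

$$f_{i,k}(x)=f_i(x)-A_i^T\Big[\lambda^k-H_k\Big(\sum_{j<i}A_jx_j^{k+1}+A_ix+\sum_{j>i}A_jx_j^k-b\Big)\Big]+R_{i,k}(x-x_i^k).$$

Step 2. *Set*

$$\lambda^{k+1}=\lambda^k-H_k(Au^{k+1}-b). \tag{3.2}$$

*Remark 1.* For $p=2$ this is the method of [14]. Each subproblem is strongly monotone and has exactly one solution. A sequence generated by (3.1)–(3.2) from some initial index will be called an *exact trajectory*. Every solution of (1.2) is a constant exact trajectory.

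Throughout this section $\{z^k\}$ is an exact trajectory and Assumption A holds. Let $U_k$ be the block matrix whose $(i,j)$ block is $A_i^TH_kA_j$ for $i<j$ and zero otherwise.

**Lemma 3.** *We have*

$$t^{k+1}:=-\begin{pmatrix}(D_k-U_k)(u^{k+1}-u^k)\\ H_k^{-1}(\lambda^{k+1}-\lambda^k)\end{pmatrix}\in T(z^{k+1}). \tag{3.3}$$

*Proof.* By (3.2),

$$f_{i,k}(x_i^{k+1})=f_i(x_i^{k+1})-A_i^T\lambda^{k+1}+R_{i,k}(x_i^{k+1}-x_i^k)-\sum_{j>i}A_i^TH_kA_j(x_j^{k+1}-x_j^k).$$

So the first row of (3.3) restates (3.1). The second row restates (3.2). □

Define

$$\Phi_k(z)=\|u\|_{D_k}^2+\|\lambda\|_{H_k^{-1}}^2+\|A_px_p\|_{H_k}^2,\qquad r^k=\sum_{i<p}A_ix_i^{k+1}+A_px_p^k-b .$$

**Theorem 1.** *For every $z^*\in\mathcal Z^*$,*

$$\Phi_k(z^{k+1}-z^*)\le\Phi_k(z^k-z^*)-\Big(\|u^{k+1}-u^k\|_{D_k}^2+\|r^k\|_{H_k}^2\Big)+2\Theta_k, \tag{3.4}$$

*where*

$$\Theta_k=\sum_{i<j<p}(x_i^{k+1}-x_i^*)^TA_i^TH_kA_j(x_j^{k+1}-x_j^k).$$

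For $p=2$ the sum is empty, and (3.4) is Theorem 1 of [14], whose proof we follow. For $p\ge3$ the term $\Theta_k$ has no sign. If $H_k$ has order $c_k$ and $D_k$ has order $1/c_k$, however, its coefficient relative to $\Phi_k$ has order $c_k^2$.

*Proof of Theorem 1.* Write $e=u^{k+1}-u^*$, and let $\Delta$ denote the increment from $k$ to $k+1$. Monotonicity gives $(z^{k+1}-z^*)^Tt^{k+1}\ge0$, that is,

$$e^TD_k\Delta u+(\lambda^{k+1}-\lambda^*)^TH_k^{-1}\Delta\lambda\le\Theta_k+\Big(\sum_{i<p}A_ie_i\Big)^TH_kA_p\Delta x_p .$$

Add $(A_pe_p)^TH_kA_p\Delta x_p$ to both sides and multiply by two. Polarization of $\Phi_k$ yields

$$\Phi_k(z^{k+1}-z^*)-\Phi_k(z^k-z^*)+\Phi_k(\Delta z)\le2\Theta_k+2(Ae)^TH_kA_p\Delta x_p .$$

Since $\Delta\lambda=-H_kAe$,

$$\Phi_k(\Delta z)=\|\Delta u\|_{D_k}^2+\|Ae\|_{H_k}^2+\|A_p\Delta x_p\|_{H_k}^2 .$$

Completing the square with $r^k=Ae-A_p\Delta x_p$ gives (3.4). □

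This suggests a scaled form of the parameter condition of [14].

**Condition S.** The sequence $\{c_k\}$ is positive and nonincreasing. There are a matrix $D\succ0$ and numbers $\eta_k\ge0$ with $\sum\eta_k<\infty$ such that $\bar H_k=H_k/c_k$ and $\bar D_k=c_kD_k$ satisfy, for all $k$,

i) $(1+\eta_k)^{-1}\bar H_k\preceq\bar H_{k+1}\preceq(1+\eta_k)\bar H_k$,

ii) $D\preceq\bar D_{k+1}\preceq(1+\eta_k)\bar D_k$.

For $c_k\equiv1$ this is Condition C. The simplest example is $H_k=c_kH$, $D_k=D/c_k$ with fixed $H$ and $D$.

Put $G_k=\operatorname{diag}(\bar D_k,\bar H_k^{-1})$. Condition S gives

$$\theta I\preceq G_k\preceq CI,\qquad G_{k+1}\preceq(1+\eta_k)G_k,\qquad \sum_k\|G_{k+1}-G_k\|<\infty . \tag{3.5}$$

The last property holds because the positive semidefinite matrices $(1+\eta_k)G_k-G_{k+1}$ have summable traces. Moreover, (3.3) becomes

$$c_kt^{k+1}=-(G_k-c_k^2V_k)(z^{k+1}-z^k), \tag{3.6}$$

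where the matrices $V_k=\operatorname{diag}(U_k/c_k,0)$ are bounded.

**Lemma 4.** *Assume Condition S and $c_k\to0$. There are $k_0,C,\theta$, independent of the trajectory, for which the following hold for $k\ge k_0$, with $\chi_k=C(c_k^4+\|G_{k+1}-G_k\|)$.*

(a) $\theta c_k\|t^{k+1}\|\le\|z^{k+1}-z^k\|\le Cc_k\|t^{k+1}\|$.

(b) *The difference $w^k$ of two exact trajectories satisfies*

$$\|w^{k+1}\|_{G_{k+1}}^2+\theta\|w^{k+1}-w^k\|^2\le(1+\chi_k)\|w^k\|_{G_k}^2 .$$

(c) *If $k$ is not the initial index, then*

$$\|t^{k+1}\|_{G_{k+1}^{-1}}^2+\theta\|t^{k+1}-t^k\|^2\le(1+\chi_k)\|t^k\|_{G_k^{-1}}^2 .$$

(d) *For every $z^*\in\mathcal Z^*$,*

$$\|z^{k+1}-z^*\|_{G_{k+1}}\le(1+\eta_k)\|z^k-z^*\|_{G_k}+Cc_k^3\|t^{k+1}\| .$$

*Proof.* Part (a) follows from (3.5) and (3.6).

For (b), monotonicity and (3.6) give

$$(w^{k+1})^TG_k(w^{k+1}-w^k)\le Cc_k^2\|w^{k+1}\|\,\|w^{k+1}-w^k\|. \tag{3.7}$$

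By polarization and Young's inequality,

$$(1-Cc_k^4)\|w^{k+1}\|_{G_k}^2+\tfrac12\|w^{k+1}-w^k\|_{G_k}^2\le\|w^k\|_{G_k}^2 .$$

Replacing $G_k$ by $G_{k+1}$ in the first term costs a factor $1+C\|G_{k+1}-G_k\|$. This proves (b).

By (a) and (3.6),

$$z^{k+1}-z^k=-c_kG_k^{-1}t^{k+1}+O(c_k^3\|t^{k+1}\|).$$

Inserting this in $(t^{k+1}-t^k)^T(z^{k+1}-z^k)\ge0$ gives (3.7) with $t$ and $G_k^{-1}$ in place of $w$ and $G_k$. The same calculation then proves (c).

For (d), take $w^k=z^k-z^*$ in (3.7). Its left side is at least $\|w^{k+1}\|_{G_k}(\|w^{k+1}\|_{G_k}-\|w^k\|_{G_k})$. If $w^{k+1}\ne0$, divide by $\|w^{k+1}\|_{G_k}$ and use (a) and (3.5). □

## 4. The inexact method and its convergence

We keep the accuracy requirement of [14] and replace Step 1 by the following.

Step 1'. *For $i=1,\dots,p$ in turn, form $f_{i,k}$ from the blocks already computed, and find $x_i^{k+1}\in\mathcal X_i$ within distance $\nu_k$ of the solution of (3.1), where $\sum\nu_k<\infty$.*

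Let $\tilde z^{k+1}$ be the result of one exact iteration from $z^k$. Under Condition S,

$$\|z^{k+1}-\tilde z^{k+1}\|\le C\nu_k . \tag{4.1}$$

Indeed, $H_k$ is bounded and $R_{i,k}\succeq\theta I$. The $i$-th mappings of the two sweeps differ by the constant vector $A_i^TH_k\sum_{j<i}A_j(x_j^{k+1}-\tilde x_j^{k+1})$. Strong monotonicity therefore gives

$$\|x_i^{k+1}-\tilde x_i^{k+1}\|\le\nu_k+C\sum_{j<i}\|x_j^{k+1}-\tilde x_j^{k+1}\| .$$

Induction on $i$ and (3.2) prove (4.1).

**Theorem 2.** *Let Assumption A and Condition S hold, with $\sum c_k^2=\infty$. If $p\ge3$, assume also that $\sum c_k^4<\infty$, or merely that*

$$\sum_k\min\{c_k^4,\ c_k^2\|\tilde u^{k+1}-u^k\|\}<\infty . \tag{4.2}$$

*Then the iterates of the inexact method converge to a point of $\mathcal Z^*$.*

*Proof.* The quadratic forms

$$\Psi_k(z):=c_k\Phi_k(z)=\|z\|_{G_k}^2+c_k^2\|A_px_p\|_{\bar H_k}^2$$

are uniformly equivalent to $\|z\|^2$ and satisfy $\Psi_{k+1}\le(1+\eta_k)\Psi_k$. Fix $z^*\in\mathcal Z^*$. With tildes marking the exact iteration from $z^k$, put

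$$\psi_k=1+\Psi_k(z^k-z^*),\qquad \tilde\psi_k=1+\Psi_k(\tilde z^{k+1}-z^*),\qquad d_k^2=\|\tilde u^{k+1}-u^k\|^2+c_k^2\|\tilde r^k\|^2 .$$

Multiplying (3.4) by $c_k$ gives

$$\tilde\psi_k+2\theta d_k^2\le\psi_k+Cc_k^2\,\tilde\psi_k^{1/2}\,\|\tilde u^{k+1}-u^k\|,$$

and the last term is absent when $p=2$. This term is at most $\theta d_k^2+Cc_k^4\tilde\psi_k$. Since $\tilde\psi_k\ge1$, it is also at most $Cc_k^2\|\tilde u^{k+1}-u^k\|\tilde\psi_k$. Hence

$$(1-\delta_k)\tilde\psi_k+\theta d_k^2\le\psi_k$$

for a summable sequence $\delta_k\ge0$. By (4.1), $\psi_{k+1}\le(1+\eta_k)(1+C\nu_k)^2\tilde\psi_k$. For large $k$ we thus have

$$\psi_{k+1}+\theta d_k^2\le(1+\delta_k')\psi_k,\qquad\sum\delta_k'<\infty .$$

By Lemma 1, $\{\psi_k\}$ converges for every choice of $z^*$, and $\sum d_k^2<\infty$. In particular, $\{z^k\}$ is bounded.

The multiplier component of $\tilde t^{k+1}$ equals $\tilde r^k+A_p(\tilde x_p^{k+1}-x_p^k)$. With (3.3), this gives $c_k\|\tilde t^{k+1}\|\le Cd_k$. Since $\sum c_k^2=\infty$, we get $\liminf\|\tilde t^{k+1}\|=0$. By (4.1) and closedness of the graph of $T$, some cluster point of $\{z^k\}$ is a solution. Taking it as $z^*$, we find $\psi_k\to1$, that is, $z^k\to z^*$. □

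Theorem 2 covers $c_k=(k+1)^{-a}$ for $1/4<a\le1/2$. At $a=1/4$, its estimate allows the iterates to grow by a fixed factor whenever $k$ doubles. We show that such growth requires large residuals, and that large residuals on widely separated time scales are nearly orthogonal. The dimension then limits how often it can occur.

**Theorem 3.** *Let Assumption A and Condition S hold with $c_k=(k+1)^{-1/4}$. For every $p$, the iterates of the inexact method converge to a point of $\mathcal Z^*$.*

*Proof.* Let $n$ be the dimension of $z$, let $G=\lim G_k$, and fix $z^*\in\mathcal Z^*$. The substitution $z\mapsto G^{1/2}(z-z^*)$, $t\mapsto G^{-1/2}t$ preserves monotonicity and, up to constants, (3.5), (3.6), (4.1) and Lemma 4. We may therefore assume that $0\in\mathcal Z^*$ and $G_k\to I$.

*Part 1: exact pieces.* For large $m$ put $N=2^m$ and

$$\rho_m=\max\Big\{1,\ \max_{j\le m}\|z^{2^j}\|_{G_{2^j}}\Big\},\qquad \varepsilon_m=\sum_{N\le k<8N}(\nu_k+\eta_k).$$

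Then $\sum\varepsilon_m<\infty$. Let $y^k$, $N\le k\le8N$, be the exact trajectory with $y^N=z^N$, and let $t^k\in T(y^k)$, $k>N$, be given by Lemma 3. We suppress their dependence on $m$.

Since $\sum_{N\le k<8N}\chi_k\le C$, Lemma 4(b) and (4.1) give

$$\|y^k\|\le C\rho_m,\qquad \|y^k-z^k\|\le C\varepsilon_m,\qquad \sum_{N\le k<8N}\|y^{k+1}-y^k\|^2\le C\rho_m^2 . \tag{4.3}$$

By Lemma 4(c), $\|t^k\|\le C\|t^j\|$ for $N<j\le k\le8N$. Combining this with Lemma 4(a) and (4.3), and then summing Lemma 4(c), we obtain

$$\|t^k\|\le C\rho_mN^{-1/4}\quad(2N\le k\le 8N),\qquad \sum_{2N\le k<8N}\|t^{k+1}-t^k\|^2\le C\rho_m^2N^{-1/2}. \tag{4.4}$$

Let $\langle\cdot\rangle_m$ be the average over $2N<k\le4N$ with weights proportional to $c_{k-1}$. Each weight is comparable to $1/N$, and the normalizing sum is comparable to $N^{3/4}$. Define the uniformly bounded quantities

$$Y^k=\frac{y^k}{\rho_m},\qquad S^k=\frac{N^{1/4}t^k}{\rho_m},\qquad \Gamma_m=\langle SS^T\rangle_m,\qquad \alpha_m=(\operatorname{tr}\Gamma_m)^{1/2}.$$

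The inequality $\|t^k\|\le C\|t^j\|$ also gives

$$\|t^k\|\le C\alpha_m\rho_mN^{-1/4}\qquad(4N\le k\le8N). \tag{4.5}$$

Iterate Lemma 4(d) from $4N$ to $8N$ and use (4.3) and (4.5). For every $\bar z\in\mathcal Z^*$,

$$\|z^{8N}-\bar z\|_{G_{8N}}\le(1+C\varepsilon_m)\|z^{4N}-\bar z\|_{G_{4N}}+C\varepsilon_m+C\alpha_m\rho_m . \tag{4.6}$$

Our aim is to prove that $\sum\alpha_m<\infty$.

*Part 2: estimates on one piece.* For $2N<k\le4N$, (3.6), (4.4) and Lemma 4(a) give

$$c_{k-1}t^k=-G_{k-1}(y^k-y^{k-1})+O(\rho_m/N).$$

Sum this identity by parts, using (3.5). Also take its inner product with $y^k$ and sum, using

$$-2(y^k)^TG_{k-1}(y^k-y^{k-1})\le\|y^{k-1}\|_{G_{k-1}}^2-\|y^k\|_{G_{k-1}}^2 .$$

The results are

$$\|\langle t\rangle_m\|\le C\rho_mN^{-3/4},\qquad \langle t^Ty\rangle_m\le C\rho_m^2N^{-3/4}. \tag{4.7}$$

Since $G_k\to I$, we also have $c_{k-1}t^k=-(y^k-y^{k-1})+o(1)c_{k-1}\|t^k\|$ as $m\to\infty$, uniformly in $k$. For any vector $v$, summation by parts over $2N<k\le4N$ therefore yields

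$$\begin{aligned}\sum_k c_{k-1}(v^Tt^k)^2\le{}&\sum_k|v^Ty^k|\,|v^T(t^{k+1}-t^k)|+C\rho_m^2N^{-1/4}\|v\|^2\\&+o(1)\|v\|^2\sum_kc_{k-1}\|t^k\|^2 .\end{aligned}$$

The left side is comparable to $\rho_m^2N^{1/4}\,v^T\Gamma_mv$. By the Cauchy–Schwarz inequality and (4.4),

$$v^T\Gamma_mv\le C\|v\|\,\big\langle(v^TY)^2\big\rangle_m^{1/2}+\big(CN^{-1/2}+o(1)\alpha_m^2\big)\|v\|^2 . \tag{4.8}$$

*Part 3: comparison of two pieces.* Let $m<m'$, mark the second piece by primes, and suppose that

$$\rho_{m'}\le2^{m'/2}\rho_m . \tag{4.9}$$

For any points $(y,t)$ and $(y',t')$ of the two pieces, monotonicity gives

$$t^Ty'\le t^Ty+t'^Ty'+\|t'\|\,\|y\| .$$

The right side is nonnegative because $0\in T(0)$, so it also bounds the positive part of $t^Ty'$. Average independently over both pieces and use $|s|=2\max\{s,0\}-s$. By (4.3), (4.4) and (4.7),

$$\big\langle\langle|t^Ty'|\rangle_{m'}\big\rangle_m\le C\Big(\rho_m^2N^{-3/4}+\rho_{m'}^2N'^{-3/4}+\rho_m\rho_{m'}N'^{-1/4}+\rho_m\rho_{m'}N^{-3/4}\Big).$$

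Divide by $\rho_m\rho_{m'}N^{-1/4}$. Using $\rho_m\le\rho_{m'}$ and (4.9), we get

$$\big\langle\langle|S^TY'|\rangle_{m'}\big\rangle_m\le C\big(2^{-m/2}+2^{-(m'-m)/4}\big).$$

Now apply (4.8) on the second piece with $v=S^k$ from the first, and average over $k$. Since $S$ and $Y'$ are bounded, for all sufficiently large $m$ we obtain

$$\operatorname{tr}(\Gamma_m\Gamma_{m'})\le C_1\big(2^{-m/4}+2^{-(m'-m)/8}\big)+\frac{\alpha_m^2\alpha_{m'}^2}{4n}. \tag{4.10}$$

*Part 4: the dimension count.* Let $m_0$ be large and let $m_1\ge m_0$ satisfy

$$\rho_{m_1}\le2^{m_0/2}\rho_{m_0}. \tag{4.11}$$

Then (4.9), and hence (4.10), holds whenever $m_0\le m<m'\le m_1$. Given $\alpha\in(0,1]$, choose a positive integer $q\le C(1+\log(1/\alpha))$ with $2C_12^{-q/8}\le\alpha^4/(4n)$.

Let $J$ consist of the indices $m\in[m_0,m_1]$ in one residue class modulo $q$ for which $m\ge q$ and $\alpha_m\ge\alpha$. Put $P=\sum_{m\in J}\Gamma_m/\alpha_m^2$. Each summand is positive semidefinite with trace one, so (4.10) gives

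$$|J|^2=(\operatorname{tr}P)^2\le n\operatorname{tr}(P^2)\le n|J|+\tfrac12|J|^2 .$$

Thus $|J|\le2n$, and at most $(2n+1)q$ indices in $[m_0,m_1]$ have $\alpha_m\ge\alpha$. The $\alpha_m$ are bounded and $\log(1/\alpha)$ is integrable at zero. Integrating the count over $\alpha$ gives

$$\sum_{m=m_0}^{m_1}\alpha_m\le C_2,$$

with $C_2$ independent of $m_0$ and $m_1$.

Taking $\bar z=0$ in (4.6) gives $\rho_{m+3}\le(1+C\varepsilon_m+C\alpha_m)\rho_{m+2}$, while (4.3) gives $\rho_{m_0+2}\le C\rho_{m_0}$. Hence $\rho_{m_1+1}\le C_3\rho_{m_0}$, with $C_3$ again independent of $m_0$ and $m_1$. Fix $m_0$ so large that $2^{m_0/2}\ge C_3$. Then (4.11) holds for $m_1=m_0$ and passes from $m_1$ to $m_1+1$. It follows that $\{\rho_m\}$ is bounded and $\sum\alpha_m<\infty$.

*Part 5: convergence.* By (4.6) and Lemma 1, $\|z^{2^m}-\bar z\|_{G_{2^m}}$ converges for every $\bar z\in\mathcal Z^*$. By (4.3) and (4.4), every cluster point of the bounded sequence $\{z^{2^m}\}$ is a solution. So this sequence converges to some $\bar z\in\mathcal Z^*$. Finally, for $2^m\le k\le2^{m+1}$, Lemma 4(b) and (4.3) give

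$$\|z^k-\bar z\|\le C\|z^{2^m}-\bar z\|+C\varepsilon_m\to0 .\qquad\square$$

The same estimates give a rate for the last iterate.

**Theorem 4.** *Let Assumption A and Condition S hold, and let the iterations be exact. Suppose that either $\sum c_k^2=\infty$ and $\sum c_k^4<\infty$, or $c_k=(k+1)^{-1/4}$. Then*

$$\|E(z^k)\|=o\Big(\Big(\sum_{j<k}c_j^2\Big)^{-1/2}\Big).$$

*In the second case this is $o(k^{-1/4})$.*

*Proof.* By (2.1) it suffices to estimate $t^k$. In the second case the pieces $y^k$ coincide with $z^k$, and the claim follows from (4.5) and $\alpha_m\rho_m\to0$.

In the first case $\sum\chi_k<\infty$. Parts (a) and (b) of Lemma 4 give $\sum c_j^2\|t^{j+1}\|^2<\infty$. Part (c) gives, for $k_0\le m<k$,

$$\|t^k\|^2\sum_{j=m}^{k-1}c_j^2\le C\sum_{j\ge m}c_j^2\|t^{j+1}\|^2 .$$

Let $k\to\infty$ and then $m\to\infty$. □

Condition (4.2) also permits $c_k$ to stay fixed while the steps are short. Choose $a\in(1/4,1/3)$, $\tau_0>0$ and $j_0=0$, and set

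$$c_k=(1+j_k)^{-a},\qquad \tau_{k+1}=e^{-c_k^3}\tau_k,\qquad j_{k+1}=\begin{cases}j_k&\text{if }\|z^{k+1}-z^k\|\le\tau_k,\\ j_k+1&\text{otherwise.}\end{cases} \tag{4.12}$$

**Theorem 5.** *Let Assumption A hold. Use exact iterations with (4.12) and $H_k=c_kH$, $D_k=D/c_k$, where $H\succ0$ and $D\succ0$ is block diagonal. Then $z^k$ converges to some $\bar z\in\mathcal Z^*$. If, in addition,*

$$\operatorname{dist}(z,\mathcal Z^*)\le C\|E(z)\|\quad\text{for all }z\in\mathcal Z\text{ near }\bar z, \tag{4.13}$$

*then $c_k$ is eventually constant and the convergence is R-linear.*

*Proof.* Since $j_k\le k$, we have $c_k\ge(k+1)^{-a}$. Hence $\sum c_k^2=\infty$ and $\sum\tau_k<\infty$. The sum in (4.2) is at most $\sum_j(1+j)^{-4a}+\sum_k\tau_k$, so Theorem 2 applies.

Assume (4.13), and suppose that $j_k\to\infty$, so that $c_k\to0$. Let $d_k$ be the distance from $z^k$ to $\mathcal Z^*$ in the constant metric $G_k$. For large $k$, Lemma 4(a),(b) and (2.1) give

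$$d_{k+1}^2+\theta\|z^{k+1}-z^k\|^2\le(1+Cc_k^4)d_k^2,\qquad \|z^{k+1}-z^k\|\ge\theta c_kd_{k+1}.$$

Consequently,

$$\|z^{k+1}-z^k\|\le Cd_k\le C\exp\Big(-\theta\sum_{j<k}c_j^2\Big)=o(\tau_k).$$

Then $j_k$ eventually stops increasing, a contradiction. So $c_k$ is eventually constant. From then on $\|z^{k+1}-z^k\|\le\tau_k$, and $\tau_k$ decreases geometrically. □

*Remark 2.* If the $f_i$ are affine and the $\mathcal X_i$ polyhedral, then $E$ is piecewise affine. In that case (4.13) follows from the local upper Lipschitz continuity of polyhedral multifunctions [19]. Rule (4.12) does not use the constant in (4.13).

## 5. Sharpness of the parameter range

**Theorem 6.** *Let $p\ge3$, and let $0\le a<1/4$ or $a>1/2$. Take $c_k=(k+1)^{-a}$, $H_k=c_kI$ and $D_k=I/c_k$. There are a finite-dimensional problem satisfying Assumption A and a starting point for which the exact iterates satisfy*

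$$\liminf_{k\to\infty}\operatorname{dist}(z^k,\mathcal Z^*)>0 .$$

*If $a<1/4$, they can be chosen so that $\operatorname{dist}(z^k,\mathcal Z^*)\to\infty$.*

The proof rests on a linear model. Identify $\mathbb C$ with $\mathbb R^2$. Take three blocks $v_i\in\mathbb C$, the constraint $v_1+v_2+v_3=0$, and

$$f_i(v)=\sigma v,\qquad \sigma=\mathrm i\omega+\omega^4,\qquad\omega>0 .$$

By (3.3), one iteration with scale $c$ maps $w=(v_1,v_2,v_3,\lambda)$ to the solution $w'$ of

$$(I-c^2U)(w'-w)+cT_\omega w'=0, \tag{5.1}$$

where

$$Uw=(v_2+v_3,\ v_3,\ 0,\ 0),\qquad T_\omega w=(\sigma v_1-\lambda,\ \sigma v_2-\lambda,\ \sigma v_3-\lambda,\ v_1+v_2+v_3).$$

Let $\zeta=e^{2\pi\mathrm i/3}$ and $e_\pm=(1,\zeta^{\pm1},\zeta^{\pm2},0)/\sqrt3$. Write $w=\xi_+e_++\xi_-e_-+\varphi$, with $\varphi$ orthogonal to both $e_\pm$ in $\mathbb C^4$.

**Lemma 5.** *There are $\delta,\bar c\in(0,1)$ such that the following hold for $0<c,\omega\le\bar c$.*

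(a) *$\|w'\|\le e^{5c^4}\|w\|$ and $\|w'-w\|\ge\frac12c\omega\|w'\|$.*

(b) *If $\omega\ge10c$, then $\|w'\|\le e^{-c^4}\|w\|$.*

(c) *If $\omega\le\delta c$, then the cone*

$$\mathcal K_\omega=\{w:\ |\xi_-|\le\tfrac12|\xi_+|,\ \ \|\varphi\|\le\delta\omega|\xi_+|\}$$

*is invariant. On this cone, $|\xi_+'|\ge e^{c^3\omega/5}|\xi_+|$ and $|v_i|\ge|\xi_+|/4$ for $i=1,2,3$.*

*Proof.* We have $T_\omega e_\pm=\sigma e_\pm$. The orthogonal complement of $e_\pm$ is invariant, and in the basis $(1,1,1,0)/\sqrt3$, $(0,0,0,1)$ the restriction of $T_\omega$ is

$$\begin{pmatrix}\sigma&-\sqrt3\\ \sqrt3&0\end{pmatrix}.$$

For small $\bar c$ this matrix is monotone and its singular values are at least one. Thus $\|T_\omega w'\|\ge\omega\|w'\|$, and (5.1) gives the second assertion of (a).

Take the real inner product of (5.1) with $w'$. Monotonicity, $\|U\|\le2$ and Young's inequality yield

$$(1-8c^4)\|w'\|^2+\tfrac12\|w'-w\|^2\le\|w\|^2 .$$

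Therefore $(1-8c^4+c^2\omega^2/8)\|w'\|^2\le\|w\|^2$. This proves (a) and (b) for small $\bar c$.

For (c), equation (5.1) gives $w'-w=-cT_\omega w+O(c^2\|T_\omega w\|)$, and hence

$$w'=(I+cT_\omega)^{-1}w-c^3UT_\omega w+O(c^4\|T_\omega w\|).$$

All implied constants here are absolute. Direct calculation shows that

$$e_\pm^*Ue_\pm=-\tfrac12\pm\tfrac{\sqrt3}6\mathrm i,\qquad e_\mp^*Ue_\pm=0 .$$

For $\omega\le\delta c$ it follows that

$$\big|(1+c\sigma)^{-1}-c^3\sigma\,e_\pm^*Ue_\pm\big|=1\pm\tfrac{\sqrt3}6c^3\omega+O(\delta c^3\omega).$$

Consequently, for $w\in\mathcal K_\omega$,

$$|\xi_\pm'|=\Big(1\pm\tfrac{\sqrt3}6c^3\omega\Big)|\xi_\pm|+O\big((\delta+c)c^3\omega|\xi_+|\big),$$

$$\|\varphi'\|\le(1+c^2)^{-1/2}\delta\omega|\xi_+|+O(c^3\omega|\xi_+|).$$

Choose first $\delta$ small and then $\bar c$ small compared with $\delta$. We obtain

$$|\xi_+'|\ge(1+c^3\omega/4)|\xi_+|,\qquad |\xi_-'|\le\tfrac12|\xi_+|,\qquad \|\varphi'\|\le\delta\omega|\xi_+| .$$

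This gives invariance and growth. Finally, $\sqrt3\,|v_i|\ge|\xi_+|-|\xi_-|-\|\varphi\|$. □

As $c_k$ decreases, a mode with fixed $\omega$ first grows and later decays. We keep the iterates growing by starting slower modes in succession. Each coordinate is reused after its previous mode has died out, so finitely many coordinates suffice.

*Proof of Theorem 6.* It suffices to treat $p=3$, since further blocks with $A_i=0$ and $f_i=0$ can be appended. All sets $\mathcal X_i$ will be whole spaces, and $b=0$.

If $a>1/2$, take $A=0$, $f_1(x)=\mathrm ix$ on $\mathbb C$, and $f_2=f_3=0$. Every solution has $x_1=0$. But $|x_1^k|^2=|x_1^0|^2\prod_{j<k}(1+c_j^2)^{-1}$ has a positive limit when $x_1^0\ne0$.

If $a=0$, take $A_i=\bar cI$ and $f_i(v)=\bar c\sigma v$ on $\mathbb C$, with $\omega=\delta\bar c$. The only solution is zero, and the iteration is (5.1) with $c=\bar c$. By Lemma 5(c), the trajectory starting at $e_+$ tends to infinity.

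Now let $0<a<1/4$, and put $\gamma=1-4a$ and $\kappa=\delta/100$. We shall choose positive integers $q,\ell,d$ depending only on $a$, and then a sufficiently large $m_0$.

*Part 1: the modes.* For $m\ge m_0$ let $\omega_m=\delta c_{2^{m+1}}$ and $K=2^{m+q}$. Define $w_m^k\in\mathbb C^4$ as follows.

- For $k<2^{m-1}$ let $w_m^k=0$, and let $w_m^{2^{m-1}}=e^{-m^2}e_+$.
- For $2^{m-1}\le k<K$, obtain $w_m^{k+1}$ from (5.1) with $c=c_k$ and $\omega=\omega_m$.
- If $\lambda$ is the last entry of $w_m^K$, let $w_m^{K+1}=(\lambda/c_K,0,0,0)$. For $k\ge K+2$ let $w_m^k=0$.

The multiplier equation, which is the last row of (5.1), holds at every step. Lemma 5(a) gives

$$\|w_m^k\|\le\exp(-m^2+5k^\gamma/\gamma)\qquad(k\le K).$$

For $2^m\le k\le2^{m+1}$, Lemma 5(c) shows that each of the first three entries of $w_m^k$ has modulus at least

$$\tfrac14\exp\Big(-m^2+\tfrac\delta{10}2^mc_{2^{m+1}}^4\Big)\ge\tfrac14\exp\Big(-m^2+\tfrac\delta{40}2^{\gamma m}\Big)\ge\exp(\kappa k^\gamma).$$

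There is a positive integer $q_0$, independent of $m$, with $\omega_m\ge10c_k$ for $k\ge2^{m+q_0}$. For $q>q_0$, Lemma 5(a),(b) gives

$$\|w_m^K\|\le\exp\Big(\tfrac5\gamma2^{\gamma(m+q_0)}-\tfrac122^{\gamma(m+q)}\Big).$$

Fix $q$ so that the right side is at most $\exp(-2^{\gamma m})$. For large $m_0$, both $\|w_m^K\|$ and $\|w_m^{K+1}\|$ are then at most $e^{-m^2}$.

*Part 2: the trajectory.* Choose $\ell$ with $(5/\gamma)2^{-\ell\gamma}\le\kappa/2$, and let $d=q+\ell+3$. Place mode $m$ in coordinate $m\bmod d$ and add the modes. This defines $v_i^k,\lambda^k\in\mathbb C^d$.

A mode that is nonzero at time $k$ satisfies $\log_2k-q-1\le m\le\log_2k+1$. Hence, if $1\le j\le k\le2^\ell j$, all modes that are nonzero at time $j$ or at time $k$ occupy distinct coordinates. Part 1 gives

$$\|v_i^k\|\le\exp(5k^\gamma/\gamma)\quad(k\ge0),\qquad \|v_i^k\|\ge\exp(\kappa k^\gamma)\quad(k\ge2^{m_0}). \tag{5.2}$$

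Append to each block a real coordinate $s^k=1/(k+1)$. Thus $x_i^k=(v_i^k,s^k)\in\mathbb C^d\times\mathbb R$, and we set $A_i(v,s)=v$. By Lemma 3 and uniqueness in (3.1), our sequence is an exact trajectory for any continuous monotone $f_i$ with $f_i(x_i^k)=g_i^k$ for all $k\ge1$, where

$$g_i^k=A_i^T\lambda^k-\frac{x_i^k-x_i^{k-1}}{c_{k-1}}+c_{k-1}\sum_{j>i}A_i^TA_j(x_j^k-x_j^{k-1}).$$

Fix $i$ and omit it from the notation. By construction,

$$g^k=(\Lambda_kv^k+\varepsilon^k,\ k^{a-1}s^k).$$

Here $\Lambda_k$ multiplies the coordinate of each nonzero mode $m$ by $\mathrm i\omega_m+\omega_m^4$. The defect $\varepsilon^k$ receives a contribution from mode $m$ only at the times $2^{m-1}$, $2^{m+q}+1$ and $2^{m+q}+2$, and that contribution has size at most $Cc_k^{-2}e^{-m^2}$. For large $m_0$ we therefore have

$$\|\varepsilon^k\|\le(2^\ell k)^{-10},\qquad |\mathrm i\omega_m+\omega_m^4|\le1,\qquad \omega_m^4\ge1/k\ \ \text{whenever }k\ge2^{m-1}. \tag{5.3}$$

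*Part 3: the mappings.* We claim that

$$(x^k-x)^T(g^k-g)\ge\theta k^{-5}\|g^k-g\|^2 \tag{5.4}$$

whenever $(x,g)=(x^j,g^j)$ with $1\le j<k$, or $(x,g)=(0,0)$. In all these cases the real coordinate contributes at least $k^{a-1}(k(k+1))^{-2}\ge1/(4k^5)$ to the left side. For $k<2^{m_0-1}$ the other coordinates vanish and $\|g^k-g\|\le1$, so we may assume $k\ge2^{m_0-1}$.

Suppose first that $k\le2^\ell j$, or $j<2^{m_0-1}$, or $(x,g)=(0,0)$. Then a single diagonal matrix represents the linear part at both points. Let $\Delta v$ be the difference of their complex components. By (5.3), the left side of (5.4) is at least

$$\frac{\|\Delta v\|^2}k-\frac{2\|\Delta v\|}{k^{10}}+\frac1{4k^5}\ge\frac{1+\|\Delta v\|^2}{8k^5}.$$

Since $\|g^k-g\|^2\le C(1+\|\Delta v\|^2)$, this proves (5.4).

In the remaining case $j\ge2^{m_0-1}$ and $k>2^\ell j$. By (5.2) and the choice of $\ell$,

$$1+\|v^j\|\le2e^{-\kappa k^\gamma/2}\|v^k\| .$$

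For large $m_0$, the left side of (5.4) is then at least

$$\big(k^{-1}-Ce^{-\kappa k^\gamma/2}\big)\|v^k\|^2\ge\frac{\|v^k\|^2}{2k},$$

while $\|g^k-g^j\|\le C\|v^k\|$. This proves the claim.

Every $g^k$ is nonzero, and $\|g^k\|\ge\|v^k\|/k-1$. By (5.2), $\|g^k\|^{1/2}\ge\theta k^5$ for all $k\ge1$. Together with (5.4), this verifies the hypothesis of Lemma 2. We obtain continuous monotone maps $f_i$ with $f_i(0)=0$ and $f_i(x_i^k)=g_i^k$. In particular $0\in\mathcal Z^*$, and the constructed sequence is an exact trajectory.

For $2^m\le k<2^{m+1}$, Lemma 5(a) gives

$$\|z^{k+1}-z^k\|\ge\tfrac12c_k\omega_m\|w_m^{k+1}\|\to\infty .$$

For large $k$, Lemma 4(b) gives $\|z^{k+1}-z^k\|\le C\operatorname{dist}(z^k,\mathcal Z^*)$. Hence this distance tends to infinity. □

## 6. Concluding remarks

The convergence theorem of [14] holds for any number of blocks once Condition C is suitably scaled. The hypotheses on the problem, the subproblems, the multiplier update and the error rule are unchanged.

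*The scale.* The two ends of the range $1/4\le a\le1/2$ have different causes. If $c_k$ decreases too fast, the implicit steps do not damp rotations. If it decreases too slowly, the sweep can amplify a succession of ever slower rotations. The exponent $a=1/4$ gives the best bound in Theorem 4. That bound is weaker than the order $k^{-1/2}$ available for two blocks with constant parameters, and rule (4.12) is meant to avoid reducing $c_k$ without need.

*The scope of the sharpness result.* The mappings in Theorem 6 are not gradients, so the admissible range for convex programs may be larger. The dimension of our examples depends on $a$. The proof of Theorem 3 uses finite dimensionality, and we make no claim about that endpoint in Hilbert space.

## References

1. Atenas, F., Bauschke, H.H., Dao, M.N., Tam, M.K. (2025): Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428
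2. Banert, S., Boţ, R.I., Csetnek, E.R. (2016): Fixing and extending some recent results on the ADMM algorithm. arXiv:1612.05057
3. Bauschke, H.H., Combettes, P.L. (2017): Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer
4. Boţ, R.I., Csetnek, E.R. (2017): ADMM for monotone operators: convergence analysis and rates. arXiv:1705.01913
5. Brézis, H., Lions, P.-L. (1978): Produits infinis de résolvantes. Israel J. Math. **29**, 329–345
6. Campoy, R., Lindstrom, S.B., López-Pastor, C. (2026): A unified family of multiblock ADMM schemes by means of graph splitting. arXiv:2610.36278
7. Chen, C., He, B.S., Ye, Y., Yuan, X. (2016): The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57–79
8. Chow, Y.T., Wu, T., Yin, W. (2016): Cyclic coordinate update algorithms for fixed-point problems: analysis and applications. arXiv:1611.02456
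9. Deng, W., Lai, M.-J., Peng, Z., Yin, W. (2013): Parallel multi-block ADMM with o(1/k) convergence. arXiv:1312.3040
10. Gabay, D., Mercier, B. (1976): A dual algorithm for the solution of nonlinear variational problems via finite element approximations. Comput. Math. Appl. **2**, 17–40
11. Gonçalves, M.L.N., Melo, J.G., Marques Alves, M. (2017): Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626
12. Han, D., He, B.S. (2001): A new accuracy criterion for approximate proximal point algorithms. J. Math. Anal. Appl. **263**, 343–354
13. He, B.S. (1999): Inexact implicit methods for monotone general variational inequalities. Math. Program. **86**, 199–217
14. He, B.S., Liao, L.-Z., Han, D., Yang, H. (2002): A new inexact alternating directions method for monotone variational inequalities. Math. Program. **92**, 103–118
15. He, B.S., Tao, M., Yuan, X. (2012): Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. **22**, 313–340
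16. Hong, M., Luo, Z.-Q. (2017): On the linear convergence of the alternating direction method of multipliers. Math. Program. **162**, 165–199
17. Li, M., Sun, D., Toh, K.-C. (2014): A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block. arXiv:1410.7933
18. Lorenz, D.A., Tran-Dinh, Q. (2018): Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765
19. Robinson, S.M. (1981): Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214
20. Tao, M., Yuan, X. (2016): Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. arXiv:1609.07221
21. Xu, K., Wang, X. (2026): AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396
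22. Xu, Y. (2016): Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming. arXiv:1608.03928
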